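# Spectral Independence and Self-Stopping Exact Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact sampler built on a bounding chain is correct on every input and decides for itself when to stop. We ask how much spectral independence such an algorithm needs in order to be fast. Consider spin systems with positive interactions on triangle-free graphs with $N$ vertices and maximum degree $\Delta$, and suppose they are $\epsilon$-spectrally independent under all external fields. When $\epsilon\le 1/(20\sqrt\Delta)$, a bounding chain gives an exact sample in $O(N\ln N)$ expected steps. When $\epsilon=C\ln\Delta/\sqrt\Delta$, with $\Delta$ large and $\Delta^{O(1)}$ spins allowed, no sampler that is correct on all inputs runs in polynomial time on these systems unless NP = RP. We also show that it is NP-hard to distinguish graphs on which the heat bath chain mixes exponentially slowly from graphs on which it mixes optimally on *every induced subgraph*. This holds for the hard core model with fugacity $\lambda\le1$ and degree $\Delta\ge C/\lambda$, and for $k$-colorings with $k$ large and degree $O(k^4)$.

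## 1 Introduction

Coupling from the past (CFTP), due to Propp and Wilson [19], draws exact samples from a Markov chain without being told its mixing time. Huber [15] used bounding chains to carry this method to nonmonotone problems such as $k$-colorings. The attraction is that no analysis of the input is required. The output is always correct, and an easy input may be finished quickly.

Which easy inputs can be handled in this way? The modern theory of rapid mixing suggests a candidate, the spectral independence of Anari, Liu, and Oveis Gharan [2]. This is a hereditary condition: it constrains every subproblem obtained by fixing spins. One might therefore hope to verify it from the bottom up, in the way that the counting algorithm of [15] handles one vertex at a time. We show that this is possible when the condition is strong enough, and that slightly past that point no efficient algorithm succeeds unless NP = RP.

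Section 2 gives definitions and Section 3 gives our bounding chain. Sections 4 and 5 develop the tools for the lower bounds, which Sections 6 to 8 apply to three models. Section 9 draws the consequences for sampling and counting.

Throughout, $N$ is the number of vertices. The mixing time is that of the single-site heat bath chain, from the worst start to total variation distance $1/4$. A system is *soft* if all its weights are positive. The letter $C$ denotes absolute constants. Constants hidden in functions of $N$ may depend on the fixed parameters of the model.

**Theorem 1** *On every soft system, CFTP with the bounding chain of Section 3 returns an exact sample. Suppose that the graph is triangle-free with maximum degree $\Delta$, and that the system is $1/(20\sqrt\Delta)$-spectrally independent under all fields. Then the expected number of steps is $O(N\ln N)$, for any number of spins.*

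Our main result shows that this is optimal up to a factor of $O(\ln\Delta)$.

**Theorem 2** *For every large $\Delta$ there is $q\le\Delta^C$ for which it is NP-hard, under randomized reductions, to distinguish the following soft $q$-spin systems on bipartite graphs of maximum degree at most $\Delta$.*

*(a) The system is $(C\ln\Delta/\sqrt\Delta)$-spectrally independent under all fields, and mixes in $O(N\ln N)$ steps under every pinning.*

*(b) The mixing time is $e^{\Omega(N)}$, and the spectral independence constant is $\Omega(N)$.*

For the two classical models the reductions are deterministic.

**Theorem 3** *Fix a rational fugacity $0<\lambda\le1$ and $\Delta\ge C/\lambda$. For the hard core model on graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish the following cases.*

*(a) Every induced subgraph on $N'\ge2$ vertices has mixing time $O(N'\ln N')$, and the model is $O(1)$-spectrally independent.*

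*(b) The mixing time is $e^{\Omega(N)}$, and the spectral independence constant is $\Omega(N)$.*

**Theorem 4** *For every large $k$ there is $\Delta=O(k^4)$ such that, for proper $k$-colorings of graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish the following cases.*

*(a) Every induced subgraph on $N'\ge2$ vertices has mixing time $O(N'\ln N')$.*

*(b) The mixing time is $e^{\Omega(N)}$.*

Call a sampler for a distribution $\mu$ *sound* if, on every input and for every event $B$, it halts with an output in $B$ with probability at most $\mu(B)+1/4$. Every exact sampler is sound. Call a counting algorithm sound if, on every input, it halts with an estimate off by more than a factor of 2 with probability at most $1/4$.

**Theorem 5** *Suppose NP $\ne$ RP. In each of Theorems 2, 3 and 4, no sound sampler halts in polynomial time with probability at least $3/4$ on all inputs of type (a). In Theorems 3 and 4 the same holds for sound counting algorithms.*

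Given a correct polynomial bound on the mixing time, the method of Göbel, Liu, Manurangsi, and Pappik [12] samples exactly in expected polynomial time. The obstacle in Theorem 5 is therefore precisely that nobody supplies the bound.

Previously, Bhatnagar, Bogdanov, and Mossel [3] proved that diagnosing convergence is coNP-hard for chains described by arbitrary circuits. Ding, Liu, Yin, and Zhou [7] found a limit for contractive bounding chains on colorings. Hardness results such as those of Sly and Sun [21] exclude algorithms that are fast on all graphs, but not algorithms that are fast on the rapidly mixing ones. Kunisky [16] gave average-case evidence that a checkable spectral condition for Ising models cannot be weakened. Our lower bounds apply to all sound algorithms, and to inputs whose subproblems all mix optimally.

The degree in Theorem 3 is optimal up to a constant factor, since all graphs mix rapidly below the uniqueness threshold $\lambda\approx e/\Delta$ [2]. We do not reach that threshold. For colorings we treat induced subgraphs but not arbitrary pinnings, and we have not optimized the degree.

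## 2 Models

A soft system on a graph assigns each vertex a spin in $\{1,\dots,q\}$ with probability

$$\mu(x)\propto\prod_v b_v(x_v)\,\exp\Big(\sum_{\{u,v\}\in E}J_{uv}(x_u,x_v)\Big),$$

where $b_v>0$ and $J_{vu}(t,s)=J_{uv}(s,t)$. The hard core model gives an independent set $I$ weight $\lambda^{|I|}$. The coloring model is uniform on proper $k$-colorings.

### 2.1 Spectral Independence

A *pinning* conditions on the spins of some vertices. A distribution is *$\epsilon$-spectrally independent* if, under every pinning and for all functions $f_v$,

$$\mathrm{Var}\Big(\sum_v f_v(x_v)\Big)\le(1+\epsilon)\sum_v\mathrm{Var}\,f_v(x_v).$$

Equivalently, the influence matrices of [2, 4] have largest eigenvalue at most $\epsilon$. The property holds *under all fields* if it survives replacing the $b_v$ by arbitrary nonzero nonnegative vectors.

### 2.2 Tensorization

Let $Q_vf=f-E[f\mid x_w,\ w\ne v]$. If

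$$\mathrm{Var}f\le(1+\epsilon)\sum_vE(Q_vf)^2\tag{1}$$

for all $f$ under every pinning, then taking $f$ additive gives $\epsilon$-spectral independence, as observed in [1].

Write $\mathrm{Ent}f=E[f\ln f]-Ef\ln Ef$. Let $\mathrm{Ent}_Bf$ be the mean of this quantity after conditioning on the spins outside $B$. *Entropy tensorization* is the inequality

$$\mathrm{Ent}f\le O(1)\sum_v\mathrm{Ent}_vf\qquad\text{for all }f\ge0.$$

It implies (1) with $\epsilon=O(1)$, and for our models it implies mixing time $O(N\ln N)$. We need one result in the other direction.

**Lemma 1** *(Chen, Liu, and Vigoda [6]; see also [4, Theorem 1.7]) Suppose a soft system has bounded degree, is $O(1)$-spectrally independent, and has single-site conditional probabilities bounded below by a positive constant. Then it satisfies entropy tensorization.*

The set of spins may vary with the vertex. The statement in [4] uses symmetric edge matrices. We apply it only on bipartite graphs, where giving the two sides disjoint spins makes the matrices symmetric.

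## 3 The Bounding Chain

We carry out a heat bath step by rejection sampling, with a separate test for each edge. The bounding chain records each spin as either known or unknown, in the spirit of [15] and [13].

Fix a vertex $u$. For each neighbor $v$ let

$$\phi_v(a,b)=J_{uv}(a,b)-J_{uv}(1,b),\qquad \phi_v^+(a)=\max_b\phi_v(a,b),\qquad \omega_v(a)=\phi_v^+(a)-\min_b\phi_v(a,b).$$

A *round* proposes a spin $a$ with probability proportional to $b_u(a)\exp(\sum_v\phi_v^+(a))$ and draws independent mean one exponentials $E_v$. It accepts if

$$E_v\ge\phi_v^+(a)-\phi_v(a,x_v)\qquad\text{for all neighbors } v.$$

The first accepted proposal has the heat bath distribution.

Say that a round *consults* $v$ if $E_v<\omega_v(a)$. A round that consults nobody accepts whatever the state is. In one step we choose $u$ uniformly and generate rounds up to the first one that consults nobody. If every neighbor consulted in these rounds is known, we compute the new spin and mark $u$ known. Otherwise we mark $u$ unknown.

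We start at time $-T$ with all spins unknown. We double $T$, reusing the random choices, until all spins are known at time 0.

**Proof of Thm 1** With positive probability, $N$ consecutive steps update every vertex and consult nobody. So the algorithm stops with probability 1, and its output is exact by [19].

Now assume the spectral hypothesis, and fix $u$ and a spin $a\ne1$. Use fields to restrict $u$ to $\{1,a\}$. Restrict each neighbor $v$ with $\omega_v(a)>0$ to a maximizer and a minimizer of $\phi_v(a,\cdot)$, and pin all other vertices. Since there are no triangles, the free vertices form a star.

The remaining fields can be chosen to make this star a zero field Ising model, with spins $s_v=\pm1$ and couplings $\omega_v(a)/4$. Put $\tau_v=\tanh(\omega_v(a)/4)$. Then $E[s_us_v]=\tau_v$, and the leaves are nonnegatively correlated. If $\tau\ne0$, the function $s_u+\sum_v\tau_vs_v/\|\tau\|_2$ has variance at least $2+2\|\tau\|_2$, while the variances of its terms sum to 2. Hence $\|\tau\|_2\le1/(20\sqrt\Delta)$, and

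$$\sum_v\omega_v(a)\le5\sum_v\tau_v\le5\sqrt\Delta\,\|\tau\|_2\le\frac14.$$

A step therefore uses at most $e^{1/4}$ rounds on average. By Wald's identity it makes at most $e^{1/4}/4<1/2$ consultations on average, and these are independent of the past. Let $z_i$ be the largest probability, over all vertices, of being unknown after $i$ steps. Then

$$z_{i+1}\le\Big(1-\frac1N\Big)z_i+\frac{z_i}{2N}.$$

So $T$ steps leave some spin unknown with probability at most $Ne^{-T/2N}$. □

## 4 A Labeling Problem

Our reductions start from the following form of the PCP theorem.

**Lemma 2** *(Petrank [18]; see also [10]) There are $d_0$ and $\epsilon_0>0$ for which it is NP-hard to distinguish, among graphs of maximum degree at most $d_0$, those that are 3-colorable from those in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.*

We call these the *colorable* and *far* cases. Taking disjoint copies, we may assume that the graph is as large as we please.

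A pinning can isolate any part of a system. We therefore need constraints that, in the far case, cannot be satisfied well on any set of sites, however small. Let $V$ be a set of sites and $\Sigma$ a set of labels. For a symmetric nonnegative matrix $M$ indexed by $V\times\Sigma$, let $\delta(M)$ be the least number such that

$$\langle F,MF\rangle\le\delta(M)\sum_u\Big(\sum_aF(u,a)\Big)^2\qquad\text{for all }F\ge0.$$

If $M$ is positive semidefinite or has zero diagonal blocks, the left side is convex in each $F(u,\cdot)$. It then suffices to test functions supported on one label per site. This parameter and its behavior under tensor products come from Dinur and Steurer [8].

**Lemma 3** *There is $\kappa<1$ with the following property. Fix $r$, and let $\Sigma=\{1,\dots,6\}^r\times\{+,-\}$ and $m=|\Sigma|$. Given a graph from Lemma 2 with $n_0$ edges and an integer $D$, we can construct, in time polynomial in $n_0$ and $D$, a set $V$ of $n=2n_0^rD$ sites, a symmetric stochastic matrix $P$ on $V$ with bipartite support, and a symmetric matrix $M$ on $V\times\Sigma$, such that:*

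1. *$0\le M(u,a;v,b)\le P(u,v)\le1/D$, and the nonzero entries of $M$ and $P$ are at least $C^{-r}/D$.*
2. *$M$ vanishes on labels of opposite sign and is unchanged by reversing all signs.*
3. *$\langle1_U,P1_U\rangle\le(|U|/n+1/50)|U|$ for all $U\subseteq V$.*
4. *In the colorable case there are $m$ labelings $\sigma$, together using each label once at each site, with $M(u,\sigma_u;v,\sigma_v)=P(u,v)$ for all $u,v$.*
5. *In the far case $\delta(M)\le\kappa^r$.*

**Proof.** Begin with one site for each edge of the graph. Its six labels are the proper colorings of its two endpoints. Let

$$P_1(u,v)=\sum_{z\in u\cap v}\frac1{2\deg z},$$

and let $M_1(u,a;v,b)$ be the same sum restricted to those $z$ at which $a$ and $b$ agree. Let $X$ be the transition matrix of a regular expander of constant degree on the sites, with nontrivial eigenvalues at most $1/10$ in absolute value. Put

$$P_0=\frac{P_1+99X^2}{100},\qquad M_0(u,a;v,b)=\frac{M_1(u,a;v,b)+99X^2(u,v)}{100}.$$

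Then $P_0$ is stochastic and positive semidefinite, with second eigenvalue at most $1/50$. Also $M_0=B^TB$ for a nonnegative matrix $B$, since each of its two summands has this form.

We first bound $\delta(M_0)$ in the far case. Fix a labeling $\sigma$ and let $Z(u,v)=P_0(u,v)-M_0(u,\sigma_u;v,\sigma_v)$. Then $0\le Z\le P_0$ entrywise, so $\|Z\|\le1$. At least $\epsilon_0n_0/d_0$ vertices receive conflicting colors from their edges, for otherwise the remaining vertices would define too good a 3-coloring. Hence $\langle1,Z1\rangle\ge\epsilon_1n_0$, where $\epsilon_1=\epsilon_0/(100d_0^2)$.

Let $F$ put mass $y_u\ge0$ on $(u,\sigma_u)$, with $\|y\|^2=n_0$. Let $t\sqrt{n_0}$ be the norm of the part of $y$ orthogonal to the constants. Then

$$n_0-\langle F,M_0F\rangle=\langle y,(I-P_0)y\rangle+\langle y,Zy\rangle\ge n_0\Big(\frac{t^2}2+\max\{0,\epsilon_1-4t\}\Big)\ge\frac{\epsilon_1^2n_0}{128}.$$

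Thus $\delta(M_0)\le\kappa:=1-\epsilon_1^2/128$.

Next, $\delta$ is submultiplicative on matrices $B^TB$ with $B\ge0$. Let $S$ denote summation over labels, so that the definition reads $\|BF\|^2\le\delta\|SF\|^2$. Applying this to one tensor factor at a time gives, for $F\ge0$,

$$\|(B\otimes B')F\|^2\le\delta\|(S\otimes B')F\|^2\le\delta\delta'\|(S\otimes S')F\|^2.$$

Let $M'$ be the tensor product of $r$ copies of $M_0$ with two further factors. One is the $D\times D$ matrix with entries $1/D$, viewed as $D$ sites with one label. The other is the $2\times2$ identity, viewed as one site with labels $\pm$. Both have $\delta=1$, so $\delta(M')\le\kappa^r$. Let $P'$ be the tensor product of $r$ copies of $P_0$ with the same $D\times D$ matrix.

Finally, take two copies of the sites and place $M'$ and $P'$ between the copies. This defines $M$ and $P$. Part 5 follows from $2\langle F_1,M'F_2\rangle\le\langle F_1,M'F_1\rangle+\langle F_2,M'F_2\rangle$. Part 3 holds because the second largest eigenvalue of $P$ is at most $1/50$. For part 4, fix a proper 3-coloring, permute its colors independently in the $r$ coordinates, and choose either sign. Parts 1 and 2 are immediate. □

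From now on let $\beta=48\ln m$. We allow an empty label $\emptyset$, on which $M$ vanishes. For $x\in(\Sigma\cup\{\emptyset\})^V$ put

$$H_0(x)=\beta\sum_{\{u,v\}}M(u,x_u;v,x_v).$$

In the far case, part 5 gives

$$H_0(x)\le\tfrac12\beta\kappa^r\,|\{u:x_u\ne\emptyset\}|.\tag{2}$$

## 5 Mixing Time of Cell Systems

A *cell system* is a soft system on $V$ with finite state sets $S_u$ and distribution proportional to $\prod_u\nu_u(x_u)\,e^{H(x)}$. Here each $\nu_u$ is a probability distribution, and $H(x)=\sum_{\{u,v\}}J_{uv}(x_u,x_v)$. We call its sites *cells*. Let $p_u^x$ be the conditional law of cell $u$ given the rest of $x$.

### 5.1 A Criterion for Rapid Mixing

The next lemma uses the Bochner method of Boudou, Caputo, Dai Pra, and Posta [5]. Wang [23] uses a related two-site estimate for Ising models. For us it is essential that all the laws $p_u^x$ are taken at a single configuration $x$, with no worst case taken edge by edge.

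**Lemma 4** *There is an absolute constant $C_0$ such that the following holds. Suppose $\sum_v\|J_{uv}\|_\infty^2\le\eta\le1$ for every $u$. Suppose that for every $x$, and all functions $g_u$ with mean zero under $p_u^x$,*

$$\sum_{u\ne v}E_{s\sim p_u^x,\,t\sim p_v^x}\big[g_u(s)J_{uv}(s,t)g_v(t)\big]\le\rho\sum_uE_{p_u^x}[g_u^2].\tag{3}$$

*Then $(1-\rho-C_0\eta)\mathrm{Var}f\le\sum_uE(Q_uf)^2$ for all $f$, under every pinning.*

**Proof.** The hypotheses pass to pinnings by taking $g_u=0$ on pinned cells, so we treat the unpinned system. Put $h_u=Q_uf$.

Fix $u\ne v$ and condition on all other cells. Write $J=J_{uv}$ and $j=\|J\|_\infty$. The law $\pi$ of the two states $(s,t)$ is proportional to $e^J\pi_0$ for a product measure $\pi_0$, so $\pi/\pi_0=1+O(j)$. Take the orthogonal decomposition

$$f=\text{const}+f_1(s)+f_2(t)+f_{12}(s,t)$$

in $L^2(\pi_0)$, where $f_1,f_2$ have mean zero and $f_{12}$ has mean zero in each variable. Let $R^2=\|f_1\|^2+\|f_2\|^2+\|f_{12}\|^2$.

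Given $t$, the density of $s$ relative to its $\pi_0$-marginal is $1+J-E_sJ+O(j^2)$. Therefore

$$h_u=f_1+f_{12}-\alpha(t),\qquad \alpha=E_s[Jf_1]+O(j\|f_{12}\|+j^2R),$$

with the error measured in $L^2(\pi_0)$. In the same way $h_v=f_2+f_{12}-\alpha'(s)$, where $\alpha'=E_t[Jf_2]$ up to the same error. Both $\alpha$ and $\alpha'$ have norm $O(jR)$. Orthogonality also gives $R^2=O(E_\pi[h_u^2+h_v^2])$.

Under $\pi$, the function $h_u$ is orthogonal to every function of $t$. Hence

$$\begin{aligned}
E_\pi[h_uh_v]&=E_\pi[h_u(f_{12}-\alpha')]\\
&=\|f_{12}\|^2-E_{\pi_0}[f_1Jf_2]+O(jR\|f_{12}\|+j^2R^2)\\
&\ge-E_{\pi_0}[f_1Jf_2]-O(j^2R^2).
\end{aligned}$$

Now draw $(s_0,t_0)$ from $\pi$, and then independently draw $s$ given $t_0$ and $t$ given $s_0$. Let

$$T_{uv}=E[h_u(s,t_0)J(s,t)h_v(s_0,t)].$$

The four variables have density $1+O(j)$ relative to $\pi_0\times\pi_0$, so passing to that measure changes $T_{uv}$ by $O(j^2R^2)$. Averaging over $s_0$ and $t_0$ then removes $f_{12}$, leaving $T_{uv}=E_{\pi_0}[f_1Jf_2]+O(j^2R^2)$. After averaging over the other cells we obtain

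$$E[h_uh_v]\ge-ET_{uv}-O(j^2)E[h_u^2+h_v^2].$$

For each $x$, apply (3) with $g_u(s)$ equal to the value of $h_u$ at $x$ with $x_u$ replaced by $s$. Averaging over $x$ gives $\sum_{u\ne v}ET_{uv}\le\rho\sum_uEh_u^2$. With $L=\sum_uQ_u$ we conclude that

$$E(Lf)^2\ge(1-\rho-C_0\eta)\sum_uEh_u^2=(1-\rho-C_0\eta)E[fLf].$$

So every nonzero eigenvalue of $L$ is at least $1-\rho-C_0\eta$. The kernel of $L$ consists of the constants, and the lemma follows. □

Suppose that each state carries a label in $\Sigma\cup\{\emptyset\}$, and that $|J_{uv}(s,t)|$ is at most the entry of a matrix $K$ at the labels of $s$ and $t$ (zero if either is $\emptyset$). Put $F(u,a)=E_{p_u^x}[|g_u|\,1(\text{label}=a)]$. Since $(\sum_aF(u,a))^2\le E_{p_u^x}g_u^2$,

$$\text{(3) holds with }\rho=\delta(K),\text{ whatever the measures }\nu_u\text{ are.}\tag{4}$$

### 5.2 Wires

In Sections 7 and 8 the vertices of a graph are divided into cells and *wires*. Each wire is assigned to two cells and has no neighbors elsewhere, and distinct cells are not adjacent. Summing over the spins of the wires leaves a cell system. Let $B_u$ consist of cell $u$ and its wires.

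**Lemma 5** *Consider the hard core or coloring model on such a graph, with the sets $B_u$ of bounded size. Suppose that the cell system is bipartite and satisfies Lemma 4 with $\rho+C_0\eta\le1/2$. Suppose that the heat bath chain on each $B_u$ is irreducible for every feasible choice of the outside spins. Then the model satisfies entropy tensorization.*

**Proof.** Only finitely many local structures occur, so conditional probabilities in the cell system are bounded below. By Lemmas 4 and 1, the cell system satisfies entropy tensorization.

Let $\bar f$ be the conditional mean of $f$ given the cells. The wires are independent given the cells, so

$$\mathrm{Ent}f\le\mathrm{Ent}\bar f+\sum_{\text{wires }W}\mathrm{Ent}_Wf\le O(1)\sum_u\big(\mathrm{Ent}_u\bar f+\mathrm{Ent}_{B_u}f\big),$$

where $\mathrm{Ent}_u$ is taken in the cell system. Given the other cells, $B_u$ is independent of the remaining wires. Convexity of entropy and the chain rule therefore give $\mathrm{Ent}_u\bar f\le\mathrm{Ent}_{B_u}f$.

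An irreducible finite chain has a positive log-Sobolev constant, and $\mathrm{Var}\sqrt f\le\mathrm{Ent}f$. Hence $\mathrm{Ent}_{B_u}f\le O(1)\sum_{w\in B_u}\mathrm{Ent}_wf$. Each vertex lies in at most two of the sets $B_u$, which completes the proof. □

### 5.3 The Hidden Phases

Let $A=\{x:H_0(x)>3\beta n/8\}$. By (2), this set is empty in the far case once $\kappa^r\le1/2$. Let $Y$ be the number of cells with a positive label minus the number with a negative label.

**Lemma 6** *In the colorable case, suppose the labels have a law proportional to $\prod_u\nu_u(x_u)\,e^{H(x)}$ that is invariant under reversing all signs. Suppose that $\nu_u(a)\ge m^{-2}$ for $a\in\Sigma$ and that $|H-H_0|\le\beta n/32$. Then $\mu(A)\ge1-e^{-n}$ and $\mathrm{Var}\,Y=\Omega(n^2)$. Any chain reversible for $\mu$ that changes at most one label per step has mixing time at least $e^n/16$.*

**Proof.** Comparing with one labeling from Lemma 3(4) gives

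$$\mu(A^c)\le\frac{e^{3\beta n/8+\beta n/32}}{m^{-2n}e^{\beta n/2-\beta n/32}}=m^{-n}.$$

If a fraction $z$ of the cells carry the more common sign, parts 2 and 3 of Lemma 3 give $H_0\le(z+1/50)\beta n/2$. So on $A$ we have $z>0.73$ and $|Y|\ge0.46n$. Since $EY=0$, the variance bound follows.

The set $A\cap\{Y>0\}$ has measure between $1/4$ and $1/2$, and the chain can leave it only by entering $A^c$. Its conductance is thus at most $4e^{-n}$. The mixing time is at least one quarter of the reciprocal of this. □

## 6 Soft Systems

To reach the scale $1/\sqrt\Delta$ we thin out the constraints at random, as in Trevisan [22].

**Proof of Thm 2** Let $d=\lfloor\Delta/2\rfloor$, and take the least $r$ with $\kappa^r\le d^{-2}$. Then $m\le d^C$ and $\beta=O(\ln d)$. Apply Lemma 3 with $D=2n_0^r$, so that $D=\sqrt n$. The vertices are the $N=n$ sites and the spins are the $q=m$ labels.

Keep each pair $\{u,v\}$ independently with probability $dP(u,v)$. Then delete all edges at vertices of degree more than $2d$. Take uniform fields, and on each surviving edge put

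$$J_{uv}(a,b)=\frac\beta d\cdot\frac{M(u,a;v,b)}{P(u,v)}\in[0,\beta/d].$$

Only finitely many values occur. Rounding each $e^J$ slightly down to a rational that is at least 1 preserves the estimates below.

*The colorable case.* Before the deletions, $dH(x)/\beta$ is a sum of independent variables in $[0,1]$ with mean $dH_0(x)/\beta\le dn/2$. It differs from its mean by more than $dn/128$ with probability $e^{-\Omega(dn)}$. Since $\ln m=O(\ln d)$, a union bound covers all $m^n$ labelings when $d$ is large.

The expected number of deleted edges is at most $dne^{-d/3}$. So with probability at least $0.99$, at most $dn/128$ edges are deleted. Thus $|H-H_0|\le\beta n/32$ with probability at least $0.9$. Lemma 6 now gives (b), because $Y$ is a sum of $N$ bounded single-site functions.

*The far case.* Given a labeling $\sigma$, let a kept edge have weight $M(u,\sigma_u;v,\sigma_v)/P(u,v)\in[0,1]$. Choose an absolute constant $\theta\ge3$ with $4dm\le d^{\theta-1}/e$. We claim that with probability $1-o(1)$, for every labeling and every $s$, each set of $s$ vertices spans weight at most $\theta s$.

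If the claim fails, it fails for a set that is connected by kept edges. There are at most $4^s$ plane trees on $s$ vertices, and the edge probabilities at each vertex sum to $d$. So the expected number of kept trees on $s$ vertices is at most $n(4d)^s$.

Fix such a tree and one of the $m^s$ labelings of its vertices. The tree itself has weight less than $s$. The other pairs inside the set are independent of the tree, and by parts 5 and 1 of Lemma 3 their expected weight is at most $(ds/2)\min\{d^{-2},s/\sqrt n\}$. The Chernoff bound $\Pr(Z\ge y)\le(eEZ/y)^y$ now bounds the probability of failure by

$$n\sum_{s\ge2}\Big(4dm\,\min\Big\{\frac1d,\frac{ds}{\sqrt n}\Big\}^{\theta-1}\Big)^s.$$

For $s\ge2\ln n$ the summand is at most $e^{-s}$. For smaller $s$ it is at most $n^{-2+o(1)}$. This proves the claim.

By the claim, every set contains a vertex whose weighted degree inside the set is at most $2\theta$. Removing such vertices one at a time writes the weight matrix of the surviving edges as $B+B^T$, where $B\ge0$ has row sums at most $2\theta$ and column sums at most $2d$. As in Hayes [14], its norm is then at most $4\sqrt{\theta d}$.

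This holds for every labeling, so the matrix $K$ of interactions has $\delta(K)\le4\beta\sqrt{\theta/d}$. We may also take $\eta=2\beta^2/d$. Changing the fields only changes the $\nu_u$ and shrinks the state sets. By (4) and Lemma 4, inequality (1) holds under all fields with $\epsilon=O(\ln d/\sqrt d)$. Lemma 1 gives the mixing time under every pinning. □

## 7 The Hard Core Gas Model

As in the reduction of Feige et al. [9], the labels of a site will form a clique. An induced subgraph of a clique is a clique, so deleting vertices never lets a cell hold two labels at once.

**Proof of Thm 3** Fix $r$ and then $D$, both absolute constants, such that

$$(\beta+1)\kappa^r\le\tfrac14,\qquad \eta:=(\beta+1)^2/D\le\min\{1,1/(4C_0)\}.$$

A *bundle* is a clique whose vertices have the same outside neighbors. A bundle of $z$ vertices acts as a single vertex of fugacity $z\lambda$. A cell is a clique made up of one bundle for each label. A wire is a path of $\ell$ bundles of size $\lfloor1/\lambda\rfloor$, where $\ell\ge3$ is odd, with its two ends joined to label bundles. Its bundles have fugacities $\lambda_i\in(1/2,1]$.

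Let $W_{xy}$ be the total weight of a wire when the two label bundles have occupancies $x,y\in\{0,1\}$. Multiplying the determinants of the transfer matrices gives $W_{00}W_{11}-W_{01}W_{10}=\prod_i\lambda_i$. Up to a constant and a field at each end, the wire therefore contributes $e^{\gamma xy}$, where

$$e^\gamma-1=\frac{\prod_i\lambda_i}{W_{01}W_{10}}.$$

The logarithmic derivative of the right side with respect to $\ln\lambda_i$ is 1 minus two occupation probabilities, each at most $1/2$. So $\gamma$ is nondecreasing in each $\lambda_i\in[0,1]$. In particular, *deleting vertices never strengthens a wire*.

When all $\lambda_i=1$, we have $\gamma\to0$ as $\ell\to\infty$. Fix $\ell$ so that this value is at most the bound $C^{-r}/D$ of Lemma 3(1). By monotonicity our $\gamma$ is also at most this bound, and it is bounded below by an absolute constant.

Join the bundles $(u,a)$ and $(v,b)$ by $\lceil\beta M(u,a;v,b)/\gamma\rceil$ wires. The resulting interaction lies between $\beta M$ and $(\beta+1)M$. Each wire also multiplies the fugacity at its ends by $W_{10}/W_{00}\in[1/2,1]$. Choose the size of each label bundle to be the least for which its net fugacity is at least 1. The net fugacity is then in $[1,2]$, and the size is $O(1/\lambda)$. The graph has maximum degree $O(1/\lambda)$ and $N=\Theta(n)$ vertices.

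In the colorable case, $\nu_u(a)\ge1/(2m+1)\ge m^{-2}$ and $0\le H-H_0\le n/2$. The construction respects reversal of signs, and $Y$ is a sum of bounded single-site functions. So Lemma 6 gives (b).

In the far case, consider any induced subgraph. Its cell system has interactions between 0 and $(\beta+1)M$. By (4), it satisfies Lemma 4 with $\rho+C_0\eta\le1/2$. The chain on each $B_u$ is irreducible, since it can reach the empty set. Lemma 5 gives entropy tensorization with a uniform constant. Pinning the hard core model leaves the model on an induced subgraph, so (a) follows. □

## 8 Proper k-Colorings

Each color appears at most once in a clique, so every color will define its own labeling. We must first rule out large joint fluctuations of many colors in one cell.

### 8.1 Weighted Colorings of a Clique

The following is a weighted form of the Bochner computation for colorings described in [20].

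**Lemma 7** *Color a clique of $h$ vertices properly with $k$ colors, giving $\sigma$ probability proportional to $\prod_iw_{i\sigma_i}$. Suppose that $1\le w_{ic}\le w$ and $k-h\ge4w$. Then $\mathrm{Var}\,g\le2\sum_iE(Q_ig)^2$ for all $g$.*

**Proof.** For an unused color $c$, let $\nabla_{ic}f$ be the change in $f$ when vertex $i$ is recolored $c$. Put

$$L_if=\sum_{c\text{ unused}}w_{ic}\nabla_{ic}f=-W_iQ_if,\qquad L=\sum_iL_i.$$

Here $W_i\ge4w$ is the total weight at $i$ of the colors not used by other vertices. It does not depend on $\sigma_i$.

Expand $E(Lf)^2$ over pairs of moves. Two moves with different vertices and different colors span a square of four proper colorings. The pair has the same coefficient at each corner, and the four terms add up to a positive multiple of the squared second difference of $f$. Dropping these terms leaves

$$E(Lf)^2\ge\sum_iE(L_if)^2+E\sum_c\Big(\sum_iw_{ic}\nabla_{ic}f\Big)^2-E\sum_{i,c}w_{ic}^2(\nabla_{ic}f)^2.$$

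The last sum is at most $2w\sum_iE[W_i(Q_if)^2]\le\frac12\sum_iE(L_if)^2$. Hence $\sum_iE(L_if)^2\le2E(Lf)^2$.

The chain is irreducible because $k>h$. So for $g$ of mean zero we can solve $Lf=g$, and then

$$Eg^2=\sum_iE[L_if\cdot Q_ig]\le(2Eg^2)^{1/2}\Big(\sum_iE(Q_ig)^2\Big)^{1/2}.\qquad\square$$

### 8.2 The Reduction

We now use all $m$ labelings of Lemma 3(4). Covering the labels by solutions in this way is an idea of Feige and Kilian [11].

**Proof of Thm 4** Fix an absolute constant $r$ with $(\beta+1)\kappa^r\le1/8$ and $1200\,m^{-0.28}\le1/e$. Let $k$ be large and $s=\lfloor k/m^2\rfloor$. Take $D=\Theta(k^2)$ such that

$$\eta:=k^2(\beta+1)^2/D\le\min\{1,1/(4C_0)\}.$$

A cell is a clique of $ms\le k/m$ vertices, with $s$ vertices for each label. A wire is the interior of a path with four edges. It has $((k-1)^4-1)/k$ colorings when its ends differ, and one more when they agree. So it rewards equal ends by a factor $e^\gamma$ with $\gamma=\Theta(k^{-3})$. For large $k$, this $\gamma$ is below every nonzero entry of $M$.

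Join each vertex of label $a$ in cell $u$ to each vertex of label $b$ in cell $v$ by $\lceil\beta M(u,a;v,b)/\gamma\rceil$ wires. The reward $K(i,i')$ in $H$ for giving two vertices the same color lies between the corresponding entries of $\beta M$ and $(\beta+1)M$. The maximum degree is $O(k^4)$, and $N=\Theta(n)$.

Let $x_u^c$ be the label of the vertex colored $c$ in cell $u$, or $\emptyset$ if there is none. For this model we replace the set $A$ by

$$A=\Big\{\sum_cH_0(x^c)>\tfrac38\beta msn\Big\}.$$

*The far case.* By (2), $A$ is empty. Consider any induced subgraph. A broken wire contributes a constant, so we still have $0\le K\le(\beta+1)M$. Thus $\|J_{uv}\|_\infty\le k(\beta+1)P(u,v)$, and our $\eta$ is valid in Lemma 4.

Each neighboring cell uses a color at most once. So $p_u^x$ is a weighted coloring of a clique with weights in $[1,e^{\beta+1}]$, and Lemma 7 applies when $k$ is large.

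Given functions $g_u$ of mean zero, put

$$F_c(u,a)=\sum_{i\text{ of label }a\text{ in }u}\big|E_{p_u^x}[g_u1(\sigma_i=c)]\big|,\qquad y_{uc}=\sum_aF_c(u,a).$$

The left side of (3) is at most

$$(\beta+1)\sum_c\langle F_c,MF_c\rangle\le(\beta+1)\kappa^r\sum_{u,c}y_{uc}^2.$$

Fix $u$. For a suitable choice of signs $f_i(c)=\pm y_{uc}$, the function $f=\sum_if_i(\sigma_i)$ satisfies $E[g_uf]=\sum_cy_{uc}^2$. By Lemma 7, and since each color occurs at most once,

$$\mathrm{Var}f\le2\sum_iEf_i(\sigma_i)^2\le2\sum_cy_{uc}^2.$$

Cauchy–Schwarz now gives $\sum_cy_{uc}^2\le2Eg_u^2$. So (3) holds with $\rho=1/4$.

The chain on $B_u$ is irreducible. A clique vertex can take any color unused in its clique, once its wire neighbors of that color have been recolored. The colorings of a wire with fixed ends are also connected by single moves. Lemma 5 now gives (a).

*The colorable case.* Give each of the $m$ labelings of Lemma 3(4) its own set of $s$ colors, and use that set on the corresponding vertices of every cell. Under $\prod_u\nu_u$ this event has probability at least $\binom ks^{-mn}\ge m^{-3msn}$, and on it $H\ge\beta msn/2$. Outside $A$ we have $H\le(3\beta/8+1/2)msn$. Since $\beta/8=6\ln m$, it follows that $\mu(A)\ge1-e^{-n}$.

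Let $t=\lfloor n/100\rfloor$, and let $n_c$ be the number of cells containing color $c$. Suppose that $n_1=t$. By Lemma 3(3), color 1 contributes at most $0.015(\beta+1)t$ to $H$. Recolor each of its $t$ vertices with a color unused in that cell. There are at least $(k/2)^t$ ways to do so, and the contributions of the other colors do not decrease. Each result comes from at most $\binom nt(ms)^t$ original states. Therefore

$$\mu(n_1=t)\le\Big(\frac{en}t\cdot\frac{2ms}k\cdot e^{0.015(\beta+1)}\Big)^t\le(1200\,m^{-0.28})^t\le e^{-t}.$$

On $A$ some color has $n_c>t$, since otherwise Lemma 3(3) would give $\sum_cH_0(x^c)\le0.015\beta msn$. On the other hand, at most $msn/t\le k/2$ colors have $n_c>t$. By symmetry among the colors,

$$\frac1{2k}\le\mu(n_1>t)\le\frac12.$$

The chain leaves $\{n_1>t\}$ only through $\{n_1=t\}$. So the mixing time is at least $e^t/(8k)$, which is (b). □

## 9 Exact Sampling and Approximate Counting

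**Proof of Thm 5** Each reduction comes with an event $A$ that can be tested in polynomial time. In the far case $A$ is empty, and the instance has type (a) with probability at least $0.9$. In the colorable case, $\mu(A)\ge1-e^{-n}$ with probability at least $0.9$.

Run the sampler for its polynomial time bound, and answer "far" if it halts with an output outside $A$. In the far case this happens with probability at least $0.9\cdot3/4>0.6$. In the colorable case, soundness bounds the probability by $0.1+1/4+e^{-n}<0.4$. Hence NP $\subseteq$ BPP, which implies NP = RP.

For counting, the partition function in Sections 7 and 8 equals $Z_0E_\nu e^H$. Here $\nu=\prod_u\nu_u$, and $Z_0$ is a product of local constants that can be computed in polynomial time. Put $n'=n$ for the hard core model and $n'=msn$ for colorings.

In the far case, (2) gives $H\le n'$ everywhere. In the colorable case,

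$$E_\nu e^H\ge m^{-3n'}e^{\beta n'/2}\ge e^{3n'}.$$

Answer "far" if the algorithm halts in time with an estimate below $Z_0e^{2n'}$. This has probability at least $1/2$ in the far case and at most $1/4$ in the colorable case. So again NP = RP. □
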